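# The Time Horizon of the State-dependent Hopf Formula and a Liouville Theorem for Convex Reachable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow, Darbon, Osher and Yin proposed to solve state-dependent Hamilton–Jacobi equations (HJ PDEs) by maximizing a Hopf-type functional over one vector, for times below an unspecified $t_0$. The classical Hopf formula needs no such restriction. We ask for which convex Hamiltonians the restriction can be lifted.

The main result concerns $H=c(x)\Phi(p)$ in dimension $d\ge2$, where $\Phi$ is a smooth strongly convex norm and $0<c_0\le c\le C_0$. The formula holds for all times and all convex data only if $c$ is constant. Equivalently, a bounded speed whose reachable sets are all convex is constant. We assume no periodicity, decay or bound on the derivatives of $c$. Moreover, a fixed amount of oscillation of $c$ on a single ball of radius $r$ makes the formula fail by time $O(r)$, whatever the medium is elsewhere.

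We also prove rigidity for superlinear Hamiltonians and a sharp bound for mechanical ones. The optimality certificate proposed with the formula fails exactly when the formula does.

**Mathematics Subject Classification:** 35F21, 49L25, 53C24, 53C60, 93B03

## 1. Introduction

Representation formulas allow one to evaluate the viscosity solution of
$$\partial_t\varphi+H(x,\nabla_x\varphi)=0\quad\text{in }\mathbb R^d\times(0,\infty),\qquad \varphi(\cdot,0)=g \tag{1.1}$$
at a point without a spatial grid. For $H=H(p)$ and convex $g$, the Hopf formula [14, 3] does this for every $t>0$, and it leads to fast algorithms in high dimension [11].

Chow, Darbon, Osher and Yin [9] proposed a state-dependent version. Given $(x,t)$ and $v\in\mathbb R^d$, let $(\gamma,p)$ be the bi-characteristic
$$\dot\gamma=\partial_pH(\gamma,p),\qquad \dot p=-\partial_xH(\gamma,p),\qquad \gamma(t)=x,\quad p(t)=v .$$
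Their maximization principle reads
$$\varphi(x,t)=\sup_v\mathcal G(v),\qquad \mathcal G(v)=\langle x,v\rangle-g^*(p(0))-\int_0^t\big(H-\langle\partial_xH,\gamma\rangle\big)\,ds. \tag{1.2}$$
They conjecture it for $t<t_0$ under a pseudoconvexity hypothesis. They also propose the relation $p(0)\in\partial g(\gamma(0))$ as a certificate that a computed $v$ is globally optimal.

This paper is about the restriction $t<t_0$: *can a medium that depends on $x$ have a Hopf formula for all time?* Call $g$ *admissible* if it is convex, of class $C^2$, and tends to $+\infty$ at infinity. Define the *horizon*
$$t_*=\sup\{T\ge0:\ (1.2)\text{ holds for all admissible }g,\text{ all }x,\text{ and }0<t<T\}.$$
For Hamiltonians convex in $p$, under the assumptions listed in Section 2.1, we prove the following.

1. **Meaning of the horizon** (Proposition 3.1). The formula is valid for all data exactly when the certificate is valid for all data. Both are equivalent to convexity of the least action in the starting point, or, in the eikonal case, to convexity of the reachable set.

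2. **Eikonal Hamiltonians** (Theorem 3.11). Let $H=c(x)\Phi(p)$ with $c_0\le c\le C_0$ and $d\ge2$. If $c$ has mean oscillation at least $\varepsilon$ on some ball of radius $r$, then
$$t_*\le\Lambda(\varepsilon,\Phi,c_0,C_0)\,r .$$
In particular, $t_*=\infty$ if and only if $c$ is constant.

3. **Superlinear Hamiltonians** (Theorems 3.12 and 3.13). If $H$ is even in $p$ or periodic in $x$, then $t_*=\infty$ if and only if $H$ is independent of $x$. For $H=\frac12|p|^2+V(x)$ we have the sharp bound
$$t_*\le\frac{\pi}{2}\,\inf_{\nabla V(x)\neq0}\frac{\sqrt{2(V(x)-\inf V)}}{|\nabla V(x)|}.$$

The second item is the main contribution. Its proof looks at large reachable sets whose boundaries pass through a fixed point. At a suitable intermediate scale most of them are nearly cones, and a volume estimate shows that the resulting family contains fronts moving in every direction. This forces the rescaled speed to be constant along rays. Following the slowest rays then produces two transversal families of plane fronts, which can coexist only if $c$ is constant.

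Section 2 fixes the setting and reviews earlier work. Section 3 contains the proofs. Section 4 draws the consequences for the certificate, and Section 5 gives examples.

## 2. Review of Hamilton–Jacobi Equations and Rigidity

### 2.1 Hamilton–Jacobi equations

We use the following assumptions.

- **(A1)** $H$ is smooth, $\partial_p^2H\ge\lambda(|p|)I$ and $\alpha(|p|)\le H(x,p)\le\beta(|p|)$. Here $\lambda>0$, $\alpha$ and $\beta$ are continuous, and $\alpha(r)/r\to\infty$ as $r\to\infty$.
- **(A2)** $d\ge2$, and $H(x,\cdot)$ is the dual norm of a smooth, strongly convex, reversible and complete Finsler metric on $\mathbb R^d$.
- **(A3)** $d\ge2$ and $H=c(x)\Phi(p)$. The speed $c$ is smooth with $0<c_0\le c\le C_0$. The norm $\Phi$ is smooth, with $D^2(\Phi^2)>0$, away from $0$.

Assumption (A3) is a special case of (A2). It is the setting of [9, §3.3, Example 2], with a positively curved Wulff set.

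Under (A1), let $L$ be the Lagrangian and let $S_t(y,x)$ be the least value of $\int_0^tL(\xi,\dot\xi)\,ds$ over curves from $y$ to $x$. Minimizers exist and are projections of bi-characteristics [6].

Under (A2), let $\rho$ be the Finsler distance and let $B(x,t)=\{\rho(x,\cdot)\le t\}$ be the reachable set. Put $S_t(\cdot,x)=0$ on $B(x,t)$ and $+\infty$ elsewhere. As in [9], we take $v\ne0$ in (1.2), and $\gamma$ is then a unit-speed geodesic.

In both cases the viscosity solution is understood as the value function
$$\varphi(x,t)=\min_y\{g(y)+S_t(y,x)\}.\tag{2.1}$$
Write $\mathcal A(v)=\int_0^t(\langle p,\partial_pH\rangle-H)\,ds$ for the action. The Lax functional of [9] is $\mathcal F(v)=g(\gamma(0))+\mathcal A(v)$, and $\mathcal F(v)\ge\varphi(x,t)$. Integrating $\frac d{ds}\langle p,\gamma\rangle$ gives
$$\mathcal G(v)=\langle p(0),\gamma(0)\rangle-g^*(p(0))+\mathcal A(v).\tag{2.2}$$
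Thus $\mathcal G(v)\le\mathcal F(v)$, with equality exactly when $p(0)=\nabla g(\gamma(0))$.

### 2.2 Earlier work

Yegorov and Dower [20] proved the Lax formula of [9] for convex Hamiltonians. On the Hopf side, the known results give sufficient conditions. Rockafellar and Wolenski [17] developed an all-time duality theory for $H$ convex in $p$ and concave in $x$. Bernard [4] studied envelopes of classical solutions over short times. Souganidis [18, Appendix] discusses Hopf formulas for equations that preserve convexity, and Chen and Mourrat [8] recently found a variational formula for certain partly convex data. Sufficient conditions for convexity of attainable sets are given in [19]. Our results are necessary conditions.

The closest results in that direction concern metrics without conjugate points. Such a Riemannian metric is flat if it is periodic (Hopf [13], Burago–Ivanov [5]), Euclidean outside a compact set (Croke [10]), or asymptotically Euclidean to order greater than two (Guillarmou–Mazzucchelli–Tzou [12]). In the plane, a condition on area growth suffices (Bangert–Emmerich [1]).

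An infinite horizon excludes conjugate points. For the Euclidean norm, these theorems therefore already imply $t_*<\infty$ for nonconstant speeds that are periodic or approach a constant rapidly. Our hypothesis is stronger than absence of conjugate points. In return, Theorem 3.11 needs no structure at infinity, holds for anisotropic norms in every dimension $d\ge2$, and gives a local bound.

Three devices below are borrowed. Volume estimates through Jacobi tensors appear in [10, 12]. Selecting a nearly conical scale from a monotone density is standard in geometric analysis; see [7]. Lemma 3.5 is a compensated compactness argument in the spirit of [15].

## 3. The Horizon of the Maximization Principle

### 3.1 Equivalent descriptions

**Proposition 3.1.** *Assume (A1) or (A2), and fix $(x,t)$ with $t>0$. Then $\sup_v\mathcal G\ge\varphi(x,t)$ for every admissible $g$, and the following are equivalent.*

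*(a) Formula (1.2) holds for every admissible $g$.*

*(b) For every admissible $g$ and every $v$, the relation $p(0)=\nabla g(\gamma(0))$ implies $\mathcal F(v)=\varphi(x,t)$.*

*(c) For all $v$ and $y$,*
$$\langle p(0),\gamma(0)\rangle+\mathcal A(v)\le\langle p(0),y\rangle+S_t(y,x).$$

*(d) The function $S_t(\cdot,x)$ is convex.*

*Proof.* We first record a fact under (A2). Let $y\in\partial B(x,t)$, and let $\gamma$ be a minimizing geodesic from $y$ to $x$. For small $s$, the ball $B(\gamma(s),s)\subset B(x,t)$ has smooth boundary, with inner normal $p(0)$ at $y$. We call it an inner ball.

Let $y$ attain (2.1). Under (A1), an optimal curve from $y$ satisfies $p(0)=\nabla g(y)$, so $\mathcal G=\mathcal F=\varphi$ for that curve. Under (A2), if $\nabla g(y)\ne0$, then $y\in\partial B(x,t)$, and an inner ball gives the same conclusion after rescaling $p$. If $\nabla g(y)=0$, then $\varphi=-g^*(0)=\lim_{v\to0}\mathcal G(v)$, because $g^*$ is continuous at $0$. This proves the first assertion.

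(c) implies (a) and (b). By (2.2), (c) and Fenchel's inequality, $\mathcal G(v)\le g(y)+S_t(y,x)$ for all $y$. Hence $\mathcal G(v)\le\varphi\le\mathcal F(v)$ for every $v$.

(a) implies (c). Take $g=\langle p(0),\cdot\rangle+|\cdot-y|^2$. Then $g^*(p(0))=0$, and (c) is the inequality $\mathcal G(v)\le g(y)+S_t(y,x)$.

(b) implies (c). Take $g=\langle p(0),\cdot\rangle+\delta|\cdot-\gamma(0)|^2$ and let $\delta\to0$ in $\mathcal F(v)\le g(y)+S_t(y,x)$.

(c) implies (d). Apply (c) to minimizing curves. Under (A1), $S_t(\cdot,x)$ has a supporting affine function at every point. Under (A2), the closed set $B(x,t)$ has nonempty interior and a supporting hyperplane at every boundary point. Either property implies convexity.

(d) implies (c). Under (A1), let $\gamma$ be a minimizer from $y$ to $x$. The action of $\gamma(s)+(1-s/t)h$, as a function of $h$, touches $S_t(y+h,x)$ from above at $h=0$ with gradient $-p(0)$. Being convex, $S_t(\cdot,x)$ is therefore $C^1$ with gradient $-p(0)$. So $\gamma$ satisfies (c), and its terminal momentum $v(y)$ is continuous in $y$. The map $y\mapsto v(y)$ has the continuous left inverse $v\mapsto\gamma(0)$, so it is injective with closed image. By invariance of domain it is onto.

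Under (A2), inner balls show that the convex body $B(x,t)$ has a unique supporting hyperplane at each boundary point $y$, with inner normal $p(0)$. After normalizing $H=1$, the map $y\mapsto v(y)$ is a continuous injection between topological $(d-1)$-spheres. It is therefore onto. ∎

Under (A2), condition (c) puts $\gamma(0)$ on $\partial B(x,t)$. Hence every geodesic of length less than $t_*$ minimizes. By standard Finsler geometry [2, Chapters 5–8], such geodesics have no conjugate points. Moreover, on $\{0<\rho(z,\cdot)<t_*\}$ the distance from $z$ is smooth and geodesic polar coordinates are valid.

**Remark 1.** Under (A3), $t_*>0$ whenever $\nabla c$ and $D^2c$ are bounded. Indeed, characteristics give classical solutions with data $\langle q,\cdot\rangle$ on a time interval independent of $q\neq0$, and the verification inequality for these solutions is (c). Also, by (d), replacing $c$ with $c(x_0+r\,\cdot)$ divides $t_*$ by $r$.

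### 3.2 Eikonal Hamiltonians

Throughout this subsection we assume (A3). Let $\|\cdot\|$ be the norm dual to $\Phi$, let $W$ be its closed unit ball (the Wulff set), and let $\sigma$ be area measure on $\partial W$. The metric is $\|dx\|/c(x)$, and $\nabla\Phi$ maps $\{\Phi=1\}$ diffeomorphically onto $\partial W$.

We write $U$ for the Euclidean open unit ball. The letter $\kappa$ denotes positive constants depending only on $\Phi,c_0,C_0$.

#### 3.2.1 Spreading of geodesics

For $0<\rho(z,y)<t_*$ put
$$N_z(y)=\nabla\Phi\big(\nabla_y\rho(z,y)\big)\in\partial W .$$
The geodesics issuing from $z$ are the flow lines of $cN_z$.

**Lemma 3.2.** *We have $\operatorname{div}N_z\ge0$.*

*Proof.* With $q=\nabla_y\rho$, we have $\operatorname{div}N_z=\operatorname{tr}(D^2\Phi(q)D_y^2\rho)$. The matrix $D^2\Phi(q)$ is nonnegative and annihilates $q$. The form $D^2_y\rho$ is nonnegative on $q^\perp$ because the balls about $z$ are convex. ∎

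Applying this from both ends of a geodesic gives a lower bound of Euclidean order for the volume of every sector.

**Lemma 3.3.** *For finite $T\le t_*$, every $x$, and every Borel set $E\subset\partial W$,*
$$\big|\{z:\ T/3\le\rho(x,z)\le2T/3,\ N_z(x)\in E\}\big|\ge\kappa\,T^d\sigma(E).$$

*Proof.* Let $m=d-1$ and $\ell=3T/4$. Let $\gamma:[0,\ell]\to\mathbb R^d$ be a unit-speed geodesic from $x$. Choose a parallel frame $(\dot\gamma,e_1,\dots,e_m)$ that is orthonormal for the fundamental tensor $c^{-2}D^2(\frac12\|\cdot\|^2)(\dot\gamma)$. Its Euclidean volume $\mu(s)$ lies in $[\kappa,1/\kappa]$.

In this frame, normal Jacobi fields solve $\ddot Y+K(s)Y=0$ with $K$ symmetric [2]. Let $J,Y$ be the matrix solutions with
$$J(0)=0,\quad\dot J(0)=I,\qquad Y(0)=I,\quad Y(\ell)=0 .$$
There are no conjugate points, so $Y$ exists and is invertible on $[0,\ell)$. Also $Y^\top\dot Y$ is symmetric, since $Y(\ell)=0$. Reduction of order gives
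$$J(s)=Y(s)\int_0^s(Y^\top Y)^{-1}d\tau .\tag{3.1}$$

Put $a=(\mu\det J/c)^{1/m}$ and $j=(\mu\det Y/c)^{1/m}$, with $c$ evaluated along $\gamma$. The columns of $J$ and the vector $\dot\gamma$ are transported by the flow of $cN_x$. By Liouville's formula,
$$\frac d{ds}\log(\mu\det J)=\operatorname{div}(cN_x)=\frac d{ds}\log c+c\operatorname{div}N_x .$$
So $a$ is nondecreasing. The same computation for the flow of $-cN_{\gamma(\ell)}$ shows that $j$ is nonincreasing.

Minkowski's determinant inequality applied to (3.1) gives $a\ge\kappa jP$, where $P(s)=\int_0^sj^{-2}d\tau$. For $0<\tau\le s<\ell$ it follows that
$$\frac{\dot P(\tau)}{P(\tau)^2}=\frac1{(jP)^2(\tau)}\ge\frac{\kappa^2}{a(s)^2}.$$
Integrating over $[s/2,s]$ and using $j\le j(0)$, we obtain
$$\frac{\kappa^2s}{2a(s)^2}\le\frac1{P(s/2)}\le\frac{2j(0)^2}{s}.$$
Hence $\mu\det J\ge\kappa s^{d-1}$.

Finally, $\mu\det J$ is the density of Lebesgue measure in geodesic polar coordinates about $x$, relative to an angular measure comparable with $\sigma$. The geodesic from $x$ to $z$ starts in direction $-N_z(x)$. Integrate over $s\in[T/3,2T/3]$ and over the directions in $-E$. ∎

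#### 3.2.2 Limits of distance functions

Rescaled speeds need only converge weakly, so we use a notion of solution that survives weak limits.

**Definition 3.4.** Let $w$ be measurable with $1/C_0\le w\le1/c_0$. The class $\mathcal C(w)$ consists of the Lipschitz functions $b:\mathbb R^d\to\mathbb R$ such that:

- **(C1)** all sublevel sets of $b$ are convex;
- **(C2)** for each $y$ and $s>0$ there is $y'$ with $\|y'-y\|\le C_0s$ and $b(y')=b(y)-s$;
- **(C3)** $\Phi(\nabla b)=w$ a.e., and $N_b:=\nabla\Phi(\nabla b)$ satisfies $\operatorname{div}N_b\ge0$ in distributions.

Properties (C1) and (C2) pass to locally uniform limits. At a point $x$ of differentiability, (C1) gives
$$b(y)\le b(x)\ \Longrightarrow\ \langle\nabla b(x),y-x\rangle\le0.\tag{3.2}$$

**Lemma 3.5.** *Let $b_k\to b$ locally uniformly and $w_k\to w$ weakly-$*$, with $b_k$ Lipschitz and $1/C_0\le w_k\le1/c_0$. Suppose that on each bounded open set $(b_k,w_k)$ satisfies (C3) for large $k$. Then $(b,w)$ satisfies (C3), and $N_{b_k}\to N_b$ in $L^2_{\rm loc}$.*

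*Proof.* For $e\in W$, the inequality $\langle e,\nabla b_k\rangle\le w_k$ passes to the limit. Thus $\Phi(\nabla b)\le w$.

The nonnegative measures $\mu_k=\operatorname{div}N_{b_k}$ are locally uniformly bounded, because the fields are bounded. For $0\le\chi\in C_c^\infty$,
$$\int\langle N_{b_k},\nabla(\chi(b_k-b))\rangle=-\int\chi(b_k-b)\,d\mu_k\to0 .$$
Since $\langle N_{b_k},\nabla b_k\rangle=w_k$, this gives $\int\chi\,(w-\langle N_{b_k},\nabla b\rangle)\to0$. But $\langle N_{b_k},\nabla b\rangle\le\Phi(\nabla b)\le w$, so $\Phi(\nabla b)=w$.

Strong convexity of $W$ now yields
$$w-\langle N_{b_k},\nabla b\rangle=\langle N_b-N_{b_k},\nabla b\rangle\ge\kappa|N_b-N_{b_k}|^2 .$$
This proves the strong convergence, and $\operatorname{div}N_b\ge0$ follows. ∎

**Lemma 3.6.** *Let $b\in\mathcal C(w)$ and $\Gamma=\{b\le0\}$.*

*(i) The interior of $\Gamma$ is nonempty and equals $\{b<0\}$.*

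*(ii) If $\Gamma$ is a cone with vertex $0$, then $b(y+e)\le b(y)$ for all $y$ and all $e\in\Gamma$.*

*(iii) Let $x\in\partial\Gamma$ be a Lebesgue point of $w$. Every subsequential limit $\beta$ of $b(x+\delta\,\cdot)/\delta$ as $\delta\to0$ belongs to $\mathcal C(w(x))$, and $\{\beta\le0\}$ is the tangent cone of $\Gamma$ at $x$.*

*(iv) If $\psi$ is Lipschitz, $\Phi(\nabla\psi)\le w$ a.e., and $\psi=0$ on $\partial\Gamma$, then $b\le\psi$ on $\Gamma$.*

*Proof.* (i) By (C2), the open convex set $\{b<0\}$ is nonempty and dense in $\Gamma$.

(ii) By (C2), all of $\Gamma$ lies within a bounded distance of the closed convex set $\{b\le b(y)\}$. So $\Gamma$ is contained in the recession cone of that set.

(iii) Membership follows from Lemma 3.5, and $\beta\le0$ on the tangent cone by convexity of $\Gamma$. Conversely, if $\beta(h)\le0$, then (C2) gives $\operatorname{dist}(x+\delta h,\Gamma)=o(\delta)$ along the subsequence. So $h$ is in the tangent cone.

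(iv) Fix $0<\theta<1$ and $\ell>0$. Put
$$\eta(y)=(\ell-\|y\|+C_0b(y))_+,\qquad\chi=(b-\theta\psi)_+\,\eta\,\mathbf 1_\Gamma .$$
The function $\chi$ is nonnegative, Lipschitz and compactly supported. Hence $\int\langle N_b,\nabla\chi\rangle\le0$ by (C3). Almost everywhere on $\{\chi>0\}$ we have $\langle N_b,\nabla\eta\rangle\ge C_0w-1\ge0$, and so
$$\langle N_b,\nabla\chi\rangle\ge(1-\theta)w\eta>0 .$$
Therefore $\chi\equiv0$. Let $\ell\to\infty$ and $\theta\to1$. ∎

#### 3.2.3 A scale at which most balls are cones

Let $c_k$ be speeds satisfying (A3) with the same $\Phi,c_0,C_0$, and with horizons at least $T_k=k^{2k}$. Let $\rho_k$ be their distances, and put
$$Z_k=\{z:\ T_k/4\le\rho_k(0,z)\le3T_k/4\},\qquad\text{so that }|Z_k|\le T_k^d/\kappa .$$
For $z\in Z_k$, the ball $B_k(z,\rho_k(z,0))$ is convex and contains $0$. Its density
$$\Theta_z(r)=|B_k(z,\rho_k(z,0))\cap rU|\,/\,|rU|\in[0,1]$$
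is therefore nonincreasing in $r$.

By the pigeonhole principle, there is $i\in\{0,\dots,k-1\}$ such that $\Theta_z(k^{2i})-\Theta_z(k^{2i+2})$ has mean at most $1/k$ over $Z_k$. Set
$$R_k=k^{2i+1},\qquad G_k=\{z\in Z_k:\ \Theta_z(R_k/k)-\Theta_z(kR_k)\le k^{-1/2}\}.$$
Then
$$k\le R_k\le T_k/k,\qquad|Z_k\setminus G_k|=o(T_k^d).\tag{3.3}$$

Define
$$b_{k,z}(y)=\frac{\rho_k(z,R_ky)-\rho_k(z,0)}{R_k}.$$
These functions vanish at $0$ and are uniformly Lipschitz. They thus lie in a compact metrizable space for locally uniform convergence. Pass to a subsequence along which:

- $1/c_k(R_k\,\cdot)$ converges weakly-$*$ to some $w$;
- the closures of the sets $\{b_{k,z}:z\in G_k\}$ converge in the Hausdorff sense to a compact set $\mathcal B$.

Every $b\in\mathcal B$ is then a limit of functions $b_{k,z_k}$, with $z_k\in G_k$, along this whole subsequence. Write $\Gamma_b=\{b\le0\}$.

**Lemma 3.7.** *Every $b\in\mathcal B$ belongs to $\mathcal C(w)$, and $\Gamma_b$ is a cone with vertex $0$, different from $\mathbb R^d$.*

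*Proof.* By (3.3), any bounded range of levels of $b_{k,z_k}$ eventually corresponds to balls with radii in $(0,T_k)$. This gives (C1). Moving along geodesics towards $z_k$ gives (C2). Lemmas 3.2 and 3.5 give (C3).

By Lemma 3.6(i), $\{b=0\}=\partial\Gamma_b$. This set contains $0$ and has measure zero. Hence
$$|\Gamma_b\cap rU|/|rU|=\lim_k\Theta_{z_k}(rR_k),$$
which is independent of $r$ by the definition of $G_k$. The nested convex sets $r^{-1}\Gamma_b\cap U$ are relatively closed in $U$ and have the same positive volume. They therefore coincide, and $\Gamma_b$ is a cone. ∎

The next lemma shows that discarding $Z_k\setminus G_k$ has lost no direction of propagation.

**Lemma 3.8.** *Let $D\subset\mathbb R^d$ be bounded with $|D|>0$, let $e:D\to\partial W$ be continuous, and let $\delta>0$. Then some $b\in\mathcal B$ satisfies $\|N_b-e\|\le\delta$ on a subset of $D$ of positive measure.*

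*Proof.* For $x\in D$, apply Lemma 3.3 at the point $R_kx$, with $T=T_k$ and with $E$ the cap of radius $\delta/2$ about $e(x)$. For large $k$, the resulting set lies in $Z_k$. By (3.3), there is $\kappa_\delta>0$ such that, for all large $k$ and all $x\in D$,
$$\big|\{z\in G_k:\ \|N_{b_{k,z}}(x)-e(x)\|\le\delta/2\}\big|\ge\kappa_\delta T_k^d .$$
By Fubini's theorem, there are $z_k\in G_k$ for which $\|N_{b_{k,z_k}}-e\|\le\delta/2$ on a subset of $D$ of measure at least $\kappa\kappa_\delta|D|$. A subsequence of $b_{k,z_k}$ converges to some $b\in\mathcal B$. The strong convergence in Lemma 3.5 gives the claim. ∎

**Lemma 3.9.** *For every $\tau>0$, we have $w(\tau\,\cdot)=w$ almost everywhere.*

*Proof.* **Step 1: every $x\ne0$ lies on $\partial\Gamma_b$ for some $b\in\mathcal B$.**

Choose $n\perp x$ with $\Phi(n)=1$. Apply Lemma 3.8 on balls shrinking to $x$, with $e=\nabla\Phi(n)$ and $\delta\to0$. We obtain $b_i\in\mathcal B$ and points of differentiability $x_i\to x$ with
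$$\nabla b_i(x_i)/\Phi(\nabla b_i(x_i))\to n .$$
Let $b\in\mathcal B$ be a limit of a subsequence. If $b(y)<b(x)$, then $b_i(y)<b_i(x_i)$ eventually, and (3.2) gives $\langle n,y\rangle\le0$. The set $\{b<b(x)\}$ is open, so it lies in $\{\langle n,\cdot\rangle<0\}$. In other words,
$$b\ge b(x)\quad\text{on }n^\perp .\tag{3.4}$$

In particular $b(x)\le b(0)=0$. Suppose $b(x)<0$, so that $x$ is interior to $\Gamma_b$. Choose $y$ with $b(y)<b(x)$. For large $\tau$ we have $\tau x-y\in\Gamma_b$, and Lemma 3.6(ii) gives $b(\tau x)\le b(y)<b(x)$. This contradicts (3.4). Hence $b(x)=0$.

**Step 2: $w$ is constant along rays.**

Let $x\neq0$ and $\tau x$ be Lebesgue points of $w$, with $\tau>1$, and take $b$ from Step 1. Then $b(x)=b(\tau x)=0$. By Lemma 3.6(ii),
$$b(\tau x+h)\le b(x+h)\quad\text{for all }h .$$
Blow up at both points along a common sequence. Lemma 3.6(iii) gives $\beta_1\in\mathcal C(w(x))$ and $\beta_2\in\mathcal C(w(\tau x))$ with $\beta_2\le\beta_1$. Both have the zero sublevel set $\Gamma'=\overline{\Gamma_b+\mathbb Rx}$.

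Blow up both functions again, at a point of $\partial\Gamma'$ with a unique supporting hyperplane. The new limits satisfy $\beta_2'\le\beta_1'$ and have a common zero sublevel set $\{\langle q,\cdot\rangle\le0\}$, where $\Phi(q)=1$. By Lemma 3.6(ii), they are nondecreasing functions of $\langle q,\cdot\rangle$. By (C3),
$$\beta_1'=w(x)\langle q,\cdot\rangle,\qquad\beta_2'=w(\tau x)\langle q,\cdot\rangle .$$
An inequality between these functions on all of $\mathbb R^d$ forces $w(\tau x)=w(x)$. ∎

**Lemma 3.10.** *There are $b,b'\in\mathcal B$ such that $\Gamma_b$ and $\Gamma_{b'}$ are half-spaces with linearly independent normals.*

*Proof.* Let $b\in\mathcal B$. By Lemmas 3.7 and 3.9, we may apply Lemma 3.6(iv) to $\psi=b(\tau\,\cdot)/\tau$. Doing so for $\tau$ and for $1/\tau$ shows that
$$b(\tau y)=\tau b(y)\qquad(y\in\Gamma_b,\ \tau>0).\tag{3.5}$$

Let $M=\operatorname{ess\,sup}w$. Apply Lemma 3.8 on bounded sets $D_i\subset\{w\ge M-1/i\}\setminus\{0\}$ of positive measure, with $e(x)=-x/\|x\|$ and $\delta=1/i$. For large $i$ we obtain $b_i\in\mathcal B$ and points of differentiability $x_i\in D_i$ with
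$$\langle\nabla b_i(x_i),x_i\rangle\le-(1-1/i)(M-1/i)\|x_i\|<0 .$$
By (3.2) with $y=0$, we have $b_i(x_i)<0$. By (3.5) and Euler's identity, the left side above equals $b_i(x_i)$. Along a subsequence, $b_i\to b\in\mathcal B$ and $x_i/\|x_i\|\to x$. Since $b$ is $M$-Lipschitz for $\|\cdot\|$, we conclude that
$$\|x\|=1,\qquad b(x)=-M,\qquad x+W\subset\Gamma_b .$$

The boundary of $x+W$ passes through $0$, where it is smooth with inner normal $q_x=\nabla\|\cdot\|(x)$. The closed convex cone $\Gamma_b\ne\mathbb R^d$ must therefore be $\{\langle q_x,\cdot\rangle\ge0\}$.

By Lemma 3.6(ii) and (3.5), $b=-M\langle q_x,\cdot\rangle$ on $\Gamma_b$. Thus $w=M$ a.e. on $\Gamma_b$. Choose $x'\ne x$ in the interior of $\Gamma_b$ with $\|x'\|=1$, and repeat the argument with sets $D_i$ shrinking to $x'$. This gives $b'\in\mathcal B$ with $\Gamma_{b'}=\{\langle q_{x'},\cdot\rangle\ge0\}$. Since $x'\ne\pm x$, the two normals are independent. ∎

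#### 3.2.4 The Liouville theorem

The mean oscillation of $c$ on a set $D$ is $|D|^{-1}\int_D|c-c_D|$, where $c_D$ is the mean of $c$ on $D$.

**Theorem 3.11.** *For every $\varepsilon>0$ there is $\Lambda=\Lambda(\varepsilon,\Phi,c_0,C_0)<\infty$ with the following property. If (A3) holds and $c$ has mean oscillation at least $\varepsilon$ on some Euclidean ball of radius $r$, then $t_*\le\Lambda r$.*

*Consequently, under (A3) the following are equivalent:*

- *formula (1.2) holds for all $(x,t)$ and all admissible $g$;*
- *every reachable set $B(x,t)$ is convex;*
- *$c$ is constant.*

*Proof.* Suppose no such $\Lambda$ exists. After translating and dilating as in Remark 1, we obtain speeds $c_k$ with mean oscillation at least $\varepsilon$ on $U$ and with horizons at least $k^{2k}$. Apply the construction of Section 3.2.3.

Take $b=\lim b_{k,z_k}$ from Lemma 3.10, and write $\{b<0\}=\{\langle q,\cdot\rangle<0\}$ with $\Phi(q)=1$. At the original scale, put $w_k=1/c_k$ and
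$$\nabla_y\rho_k(z_k,y)=w_k(y)\,n_k(y),\qquad\Phi(n_k)=1 .$$

We claim that $n_k\to q$ uniformly on $U$. Let $y_k\in U$, and let $h$ satisfy $\langle q,h\rangle<0$. Since $y_k/R_k\to0$, we eventually have $b_{k,z_k}(h)<b_{k,z_k}(y_k/R_k)$. Convexity of the balls gives
$$\langle n_k(y_k),h-y_k/R_k\rangle\le0 .$$
So every limit point $n$ of $n_k(y_k)$ satisfies $\langle n,h\rangle\le0$ for all such $h$. This forces $n=q$ and proves the claim.

Thus $w_kq$ differs from a gradient by a field that tends to zero uniformly on $U$. Taking the curl gives $q\wedge\nabla w_k\to0$ in $H^{-1}(U)$. The same holds for the normal $q'$ of $\Gamma_{b'}$. Since $q$ and $q'$ are independent, $\nabla w_k\to0$ in $H^{-1}(U)$.

Nečas's inequality [16] states that $\|f-f_U\|_{L^2(U)}\le C\|\nabla f\|_{H^{-1}(U)}$ for $f\in L^2(U)$. Hence the mean oscillation of $w_k$ on $U$ tends to zero, and so does that of $c_k$. This is a contradiction.

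For the last assertion, a nonconstant continuous speed has positive mean oscillation on some ball. A constant speed has the convex reachable sets $x+ctW$. Apply Proposition 3.1. ∎

**Remark 2.** By Remark 1, the linear dependence on $r$ is optimal. The constant $\Lambda$ comes from compactness. It is not explicit and may depend on the dimension.

### 3.3 Superlinear Hamiltonians

Assume (A1). Condition (c) says that $\gamma$ minimizes $\langle p(0),\xi(0)\rangle+\int_0^tL(\xi,\dot\xi)\,ds$ among curves ending at $\gamma(t)$. The boundary term is linear. So, for $t<t_*$, the second variation $Q$ of $\int_0^tL$ is nonnegative on all Lipschitz fields vanishing at time $t$.

The velocity $\dot\gamma$ is a Jacobi field with momentum $\dot p=-\partial_xH$. Let $\zeta$ be a field and $\phi$ a scalar function, both vanishing at $t$. Integration by parts gives the classical identities
$$Q(\dot\gamma,\zeta)=\langle\partial_xH,\zeta\rangle\big|_{s=0},\qquad Q(\phi\dot\gamma)=\phi^2\langle\partial_xH,\partial_pH\rangle\big|_{s=0}+\int_0^t\dot\phi^2\,\langle(\partial_p^2H)^{-1}\dot\gamma,\dot\gamma\rangle\,ds.\tag{3.6}$$
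The second follows from the first by expanding $Q(\phi\dot\gamma)-Q(\dot\gamma,\phi^2\dot\gamma)$.

**Theorem 3.12.** *Assume (A1). If $t_*=\infty$, then $\langle\partial_xH,\partial_pH\rangle\ge0$ everywhere, with equality only where $\partial_xH=0$. If $H$ is even in $p$ or periodic in $x$, then $t_*=\infty$ if and only if $H$ is independent of $x$.*

*Proof.* Start a bi-characteristic at an arbitrary point $(x_0,p_0)$ at time $0$. By conservation of $H$ and (A1), the quantities $p$, $\dot\gamma$ and $(\partial_p^2H)^{-1}$ stay bounded along it.

Let $\phi=1$ on $[0,1]$, and let $\phi$ decrease linearly to $0$ on $[1,t]$. Let $\zeta(s)=(1-s)_+\partial_xH(x_0,p_0)$. Use (3.6) in the inequality $Q(\phi\dot\gamma+\theta\zeta)\ge0$ and let $t\to\infty$. At $(x_0,p_0)$ we obtain
$$\langle\partial_xH,\partial_pH\rangle+2\theta|\partial_xH|^2+\theta^2Q(\zeta)\ge0\qquad\text{for all }\theta\in\mathbb R .$$
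This proves the first assertion.

If $H$ is even in $p$, then $\langle\partial_xH,\partial_pH\rangle$ is odd in $p$, so it vanishes identically. If $H$ is periodic, the inequality reads $\langle\partial_xL(x,u),u\rangle\le0$. For each fixed velocity $u$ the left side has mean zero in $x$, so again it vanishes. In both cases $\partial_xH\equiv0$.

Conversely, if $H=H(p)$, then $S_t(y,x)=tL((x-y)/t)$ is convex in $y$. ∎

**Theorem 3.13.** *Let $H=\frac12|p|^2+V(x)$, where $V$ is smooth, bounded and nonconstant, with bounded Hessian and $\inf V=0$. Put*
$$\omega=\sup_{V>0}\frac{|\nabla V|}{\sqrt{2V}},\qquad\Omega^2=\sup_x\lambda_{\max}(D^2V(x)).$$
*Then*
$$\frac\pi{2\Omega}\le t_*\le\frac\pi{2\omega}.$$

*Proof.* For $t\le\pi/(2\Omega)$, Wirtinger's inequality makes the action convex on curves with fixed right endpoint. Critical points are then minimizers, which is (c). This proves the lower bound. Taylor's inequality applied to $V(x-\nabla V(x)/\Omega^2)\ge0$ shows that $\omega\le\Omega<\infty$.

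Suppose that $\pi/(2\omega)<t<t_*$. Start at rest from a point $x_0$ with $F=|\nabla V(x_0)|>0$, and put $E=V(x_0)$. The speed $\nu=|\dot\gamma|$ satisfies $\nu^2+2V(\gamma)=2E$ and $|\dot\nu|\le\omega\sqrt{2E-\nu^2}$. Therefore
$$\nu(s)\le\bar\nu(s):=\sqrt{2E}\,\sin\big(\min\{\omega s,\pi/2\}\big).$$

For small $\delta>0$, apply (3.6) on $[\delta,t]$, with $\phi(\delta)=1$ and $\dot\phi$ proportional to $\bar\nu^{-2}$. This gives
$$\langle\ddot\gamma(\delta),\dot\gamma(\delta)\rangle\int_\delta^t\bar\nu^{-2}ds\le1 .$$
The field $\dot\gamma$ solves $\ddot\xi=-D^2V(\gamma)\xi$ with $\xi(0)=0$ and $|\dot\xi(0)|=F$. So the first factor is at least $F^2\delta(1-C\delta^2)$, with $C$ independent of $x_0$. Evaluating the integral and taking the supremum over $x_0$, we get
$$\omega^2\delta\,(1-C\delta^2)\Big(\frac{\cot\omega\delta}{\omega}+t-\frac\pi{2\omega}\Big)\le1 .$$
The left side is $1+\omega^2\delta\,(t-\frac\pi{2\omega})+O(\delta^2)$, which exceeds $1$ for small $\delta$. This is a contradiction. ∎

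## 4. Consequences for Numerical Methods

For $t<t_*$, the proof of Proposition 3.1 gives $\mathcal G(v)\le\varphi(x,t)\le\mathcal F(v)$ for every trial vector. Up to the error of the ODE solver and the quadrature, each iterate therefore has the computable error bound
$$0\le\mathcal F(v)-\varphi(x,t)\le g(\gamma(0))+g^*(p(0))-\langle p(0),\gamma(0)\rangle .$$
This justifies the certificate of [9, §4.3] below the horizon, including when it is met only approximately.

If $t_*<\infty$, condition (c) fails at some points and at times arbitrarily close to $t_*$. The proof that (b) implies (c) then supplies a quadratic datum $g$ and a vector $v$ that passes the certificate, although
$$\mathcal G(v)=\mathcal F(v)>\varphi(x,t).$$
By Theorem 3.11, this happens in every nonconstant medium satisfying (A3). For a medium $c(x/r)$ with microstructure of size $r$, it happens at times $O(r)$.

## 5. Examples

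**Example 1 (sharpness).** For the pendulum $V=1-\cos x_1$ we have $\omega=\Omega=1$. Hence $t_*=\pi/2$ in every dimension, and both bounds in Theorem 3.13 are attained.

**Example 2 (a state-dependent eikonal equation with infinite horizon).** The Hamiltonian
$$H=\sqrt{|p|^2+\langle x,p\rangle^2}$$
satisfies (A2). It describes hyperbolic space, with the hyperboloid projected orthogonally onto $\mathbb R^d$. Here
$$\cosh\rho(x,y)=\sqrt{1+|x|^2}\sqrt{1+|y|^2}-\langle x,y\rangle ,$$
which is convex in $y$. All balls are convex, so $t_*=\infty$. Thus Theorem 3.11 does not extend to all of (A2). This $H$ is not concave in $x$, so it also lies outside the theory of [17].

**Example 3 (the symmetry assumption in Theorem 3.12).** Let $\psi(x)=\sqrt{1+|x|^2}$ and $H=\frac12|p+\nabla\psi(x)|^2$. Then (A1) holds, and
$$S_t(y,x)=\frac{|x-y|^2}{2t}+\psi(y)-\psi(x)$$
is convex in $y$. So $t_*=\infty$, although $H$ depends on $x$.

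**Example 4 (a finite horizon without conjugate points).** Pull back the Euclidean metric by a nontrivial compactly supported diffeomorphism, and let $H$ be its kinetic energy. The metric is flat and has no conjugate points. Its coefficients are not constant, so $t_*<\infty$ by Theorem 3.12.

**Example 5 (dimension one).** For $H=c(x)|p|$ on $\mathbb R$, every reachable set is an interval. The assumption $d\ge2$ in Theorem 3.11 is therefore necessary.
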